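# The Minimax Price of Adaptivity for Kernel Treatment Effect Tests

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel treatment effect (KTE) tests compare interventional outcome distributions, and they can now be calibrated on adaptively collected data. We determine how much power adaptivity costs. For designs whose inverse propensities have a bounded $q$-th moment, $q>1$, we find the minimax sample size up to constants, as a function of the effective dimension $D$, the standardized effect size $\rho$ and the number of batches. Fully adaptive designs require $(1\vee D\rho^{\chi})^{1/(4q+2)}$ times as many observations as non-adaptive designs with the same overlap. The exponent $\chi\in[2,4]$ is explicit, with transitions at $q=2$ and $q=1+\sqrt2$. The lower bound uses a known design that never looks at outcomes, and a polynomial loss can occur even when the design is stable in every deterministic direction. For Sobolev alternatives of smoothness $s<d/\chi$ in dimension $d$, adaptivity changes the exponent of the separation rate. Learning a witness on one chronological fold and testing it on the next is optimal against fully adaptive designs, but can be polynomially suboptimal in two-stage experiments.

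## 1 INTRODUCTION

Adaptive experiments revise their assignment probabilities as data arrive. For average effects, the consequences are well understood. Reweighting restores Gaussian limits (Hadad et al., 2021; Bibaut et al., 2021), and under a stable design the usual i.i.d. estimators remain efficient (Lai and Wei, 1982; Shen et al., 2026).

Much less is known for distributional effects. Zenati, Bozkurt and Gretton (2026) introduced ADR-KTE, a kernel test for adaptive data. It learns a witness function on a first fold and evaluates it on a second, with sequential normalization. They prove null normality and consistency against fixed alternatives, and they ask whether the stability principle extends to kernel estimators. Their results leave open how small an effect can be detected, and whether adaptivity changes the answer.

We show that it does. A high-dimensional kernel test draws its power from *pairs* of similar observations. A design can suppress such pairs by lowering the treatment probability of contexts that it has already treated, as a frequency cap does in online advertising. These contexts form a small set, so moments of the inverse propensities barely move. A non-adaptive design cannot do the same, because the set is unknown in advance.

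We make four contributions: *i)* we determine the minimax sample size for KTE testing with any number of batches, with no logarithmic gap; *ii)* we derive the resulting Sobolev separation rates, and the exact smoothness below which adaptivity is costly; *iii)* we give a design that is asymptotically a balanced trial in every deterministic direction, under which no test detects an effect that the balanced trial detects; and *iv)* we show that the chronological split of ADR-KTE is optimal under full adaptivity, yet loses a polynomial factor when the policy is updated only once.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the minimax theorem. Sections 5 and 6 describe the hard design and the optimal tests, and Section 7 discusses limitations. All proofs are in the appendix.

## 2 RELATED WORKS

Muandet et al. (2021) introduced kernel embeddings of interventional distributions, and Martinez-Taboada et al. (2023) gave a doubly robust test for i.i.d. data. The i.i.d. separation rate over Sobolev balls, $T^{-2s/(4s+d)}$, goes back to Ingster (1987). Several kernel tests attain it (Li and Yuan, 2024; Shekhar et al., 2022; Chatterjee and Ramdas, 2025). Bordino and Berrett (2025) prove minimax optimality under a known shift whose density ratio is bounded above and below. We use the random-sign alternatives of Ingster (1987) and Paninski (2008). Our tests build on block and cross statistics (Zaremba et al., 2013; Shekhar et al., 2022) and on the chronological witness of Zenati et al. (2026).

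Lower bounds specific to adaptive data are known for regression (Khamaru et al., 2021; Lattimore, 2023). In robust testing, Canonne et al. (2023) separate adaptive from oblivious contamination. The idea closest to our lower bound is due to Blanc and Valiant (2024), whose adversary inspects a sample and deletes its duplicates to obstruct support-size estimation. Our design also suppresses repeats. It must, however, act online, respect an overlap constraint and disclose its propensities, so inverse weighting remains exactly unbiased. To our knowledge, a separation under these constraints is new, as are the adaptive and batched rates below.

## 3 PROBLEM STATEMENT

### 3.1 Adaptive data collection setting

An *environment* is a law for $(X,Y(0),Y(1))$. Each round $t\le T$ draws a fresh copy. The action $A_t\in\{0,1\}$ is sampled from $\pi_t(\cdot\mid X_t)$ with fresh randomness, and we observe $O_t=(X_t,A_t,Y_t)$, where $Y_t=Y_t(A_t)$. The policy $\pi_t$ is measurable with respect to $\mathcal F_{t-1}=\sigma(O_1,\dots,O_{t-1})$.

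For $K\in\mathbb N\cup\{\infty\}$, divide the rounds into $K\wedge T$ consecutive batches whose lengths differ by at most one. In a *$K$-batch design*, $\pi_t$ depends only on $t$ and on data from earlier batches. Thus $K=1$ is non-adaptive and $K=\infty$ is fully adaptive.

**Assumption 3.1 (Overlap moment).** For fixed $q>1$ and $B>2$, almost surely for all $t$ and $b\in\{0,1\}$,
$$\int\pi_t(b\mid x)^{-q}\,dP_X(x)\le B^q .$$

The constraint is the same for every $K$, so comparing values of $K$ isolates the cost of adaptivity.

### 3.2 Target estimand and minimax risk

Let $k$ be a measurable kernel on outcomes with $k(y,y)\le1$, separable RKHS $\mathcal H$ and feature map $\phi$. The KTE is
$$\tau=\|\Psi\|_{\mathcal H},\qquad \Psi=\mathbb E\phi(Y(1))-\mathbb E\phi(Y(0)).$$

**Assumption 3.2 (Effective dimension).** For some $D\ge1$, all $h\in\mathcal H$ and $b\in\{0,1\}$, we have $\mathbb E[h(Y(b))^2]\le\|h\|_{\mathcal H}^2/D$.

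This always holds with $D=1$. It implies $\tau\le2/\sqrt D$, so we measure effects on that scale. For $0<\rho\le1/7$, we test
$$H_0:\tau=0\qquad\text{against}\qquad H_1:\tau\ge\tau_0:=\rho/\sqrt D .$$
Let $\mathcal R_K(T)$ be the infimum, over tests, of the worst-case type-I error plus the worst-case type-II error. The worst case is over environments and $K$-batch designs satisfying Assumptions 3.1 and 3.2. Tests may know the design rule, although ours use only the logged values $\pi_t(A_t\mid X_t)$.

The next condition is needed only for lower bounds.

**Assumption 3.3 (Nearly orthogonal features).** There are arbitrarily large finite sets of outcomes whose Gram matrices have all eigenvalues in $[1/2,2]$.

It holds for the kernel $\mathbb 1\{y=y'\}$ on a countably infinite set. By taking distant points, it also holds for Gaussian, Laplace and Matérn kernels of any fixed bandwidth on $\mathbb R^d$.

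### 3.3 Why stability does not preserve power

**Example 3.4 (A frequency cap).** Fix $\alpha\in(0,1/3)$, and let $X$ be uniform on $\{1,\dots,M\}$ with $M=\lceil T^{2-\alpha/2}\rceil$. Each outcome consists of $X$ and a random sign, and $k(y,y')=\mathbb 1\{y=y'\}$. Under the null, all signs are fair. Under the alternative, the treated sign has mean $\omega_X/2$, for an unknown $\omega\in\{\pm1\}^M$. The design is
$$\pi_t(1\mid x)=\begin{cases}t^{-\alpha}/2,& x\text{ has been treated before},\\ 1/2,&\text{otherwise.}\end{cases}$$
It has an exploration floor of the form assumed by Zenati et al. (2026), and the following properties hold as $T\to\infty$.

(a) For $1\le p<1/\alpha-1/2$, we have $\max_{t,b}\int|\pi_t(b\mid x)^{-1}-2|^p\,dP_X\to0$, uniformly over histories.

(b) Uniformly over $b$ and deterministic $f\ge0$ with $\int f\,dP_X=1$,
$$\mathbb E\max_{t\le T}\Big|\int\frac{f(x)}{\pi_t(b\mid x)}\,dP_X-2\Big|\to0 .$$

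(c) In the balanced trial $\pi_t\equiv1/2$, some test has both errors tending to zero, uniformly in $\omega$.

(d) Under the cap, for every test there is an $\omega$ at which its power exceeds its level by at most $T^{-\alpha/4}$.

By (b), the doubly robust score with the true nuisance has asymptotically the same conditional variance as in the balanced trial, in every deterministic direction. Nevertheless, all power is lost. Stability in all deterministic directions therefore does not transfer the uniform power guarantees of i.i.d. kernel tests. Appendix D verifies these claims.

## 4 MINIMAX SAMPLE SIZE

### 4.1 Main result

Put $m=\rho^2\vee D^{-1}$. For $u\in(0,1]$, define
$$n_{\rm fix}(u)=\frac{\sqrt D}{\rho^2}\,u^{1/2-1/q},\qquad n_{\rm cap}(u)=n_{\rm fix}(u)\Big(\frac{D\rho^4}{u}\Big)^{1/(4q+2)},$$
and set
$$N_K=\max_{m\le u\le1}\Big\{n_{\rm fix}(u)\vee\big(n_{\rm cap}(u)\wedge\sqrt K\,n_{\rm fix}(u)\big)\Big\}.$$
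In the hard instances, $u$ is the fraction of the population that carries the effect. The quantities $n_{\rm fix}(u)$ and $n_{\rm cap}(u)$ are the sample sizes forced by a fixed policy and by a frequency cap.

**Theorem 4.1 (Minimax sample size).** For every $\gamma\in(0,1)$ there are $c,C>0$, depending only on $(q,B,\gamma)$, such that for all $D\ge1$, $0<\rho\le1/7$ and $K\in\mathbb N\cup\{\infty\}$:

(i) if $T\ge CN_K$, then $\mathcal R_K(T)\le\gamma$;

(ii) if $T\le cN_K$ and Assumption 3.3 holds, then $\mathcal R_K(T)\ge1-\gamma$.

Part (ii) holds with a single known context distribution and a single known design that does not use outcomes.

Appendices B and C prove the lower and upper bounds.

**Corollary 4.2 (Price of adaptivity).** We have
$$N_1=\frac{\sqrt D}{\rho^2}\,m^{-(1/q-1/2)_+},\qquad \frac{N_\infty}{N_1}=\big(1\vee D\rho^{\chi}\big)^{1/(4q+2)},$$
where
$$\chi=\begin{cases}2,&1<q\le2,\\ 4(q-1-1/q),&2<q<1+\sqrt2,\\ 4,&q\ge1+\sqrt2.\end{cases}$$
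If $q\notin(2,1+\sqrt2)$, then $N_K=N_\infty\wedge\sqrt K\,N_1$.

For $q\ge2$, non-adaptive designs have the classical sample size $\sqrt D/\rho^2$. No finite overlap moment gives adaptive designs the same guarantee.

### 4.2 Smooth alternatives

**Corollary 4.3 (Sobolev rates).** Let $Y(0),Y(1)$ have densities $p_0,p_1\le2$ on the unit torus of dimension $d$, with $\|p_1-p_0\|_{H^s}\le1$ for some $s>0$. Under Assumption 3.1, consider testing $p_1=p_0$ against $\|p_1-p_0\|_{L^2}\ge\rho$. For small $\rho$, both conclusions of Theorem 4.1 hold with $N_K$ evaluated at $D=\rho^{-d/s}$. The constants now depend also on $(s,d)$.

Adaptivity therefore changes the exponent of the separation rate exactly when $s<d/\chi$. For $q\ge1+\sqrt2$ and $s<d/4$, the rate deteriorates from
$$T^{-2s/(4s+d)}\qquad\text{to}\qquad T^{-(2q+1)s/(4qs+(q+1)d)} .$$
Both corollaries are proved in Appendix D.

## 5 THE CAPPED DESIGN

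**Environments.** Let $X$ be uniform on $\{1,\dots,M\}$. Fix probability measures $\mu_j$ on outcomes, and functions $\psi_j$ with $|\psi_j|\le1$ and $\int\psi_j\,d\mu_j=0$. Take an integer $1\le J\le M$, write $u=J/M$, and let $0<\delta\le1/2$.

Under the null, both potential outcomes have law $\mu_j$ given $X=j$. Under the alternative $\omega\in\{\pm1\}^J$, the law of $Y(1)$ given $X=j\le J$ becomes $(1+\delta\omega_j\psi_j)\mu_j$. Let $\mathbb P_0$ be the null law of the data, and let $\bar{\mathbb P}$ be the uniform mixture over $\omega$.

**Design.** Call round $t$ a *hit* if $X_t\le J$ and $A_t=1$. Fix $\eta\in(0,1)$, define $\kappa$ by $2\kappa^{-q}=B^q-2^q$, and set
$$e_1=\tfrac12\wedge\kappa u^{1/q},\qquad L=Tue_1/\eta,\qquad e_2=e_1\wedge\kappa(L/M)^{1/q}.$$
A context is *capped* if it appeared, in an earlier batch, in one of the first $\lfloor L\rfloor$ hits. Set $\pi_t(1\mid x)$ to $e_2$ on capped contexts, to $e_1$ on the other $x\le J$, and to $1/2$ on $x>J$.

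**Proposition 5.1 (Information under the cap).** This $K$-batch design satisfies Assumption 3.1, and
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le\eta+\delta^2T\Big[\frac{ue_1}{M}\min\Big\{e_1,\frac{e_1}K+e_2\Big\}\Big]^{1/2}.$$

The design uses the overlap constraint twice. It first makes hits rare, which keeps the capped set small and so permits an even lower propensity on that set. This interaction produces the transition at $q=1+\sqrt2$. The proof is in Appendix B.

## 6 OPTIMAL TESTS AND POWER

### 6.1 Three statistics

Let $V_t=(2A_t-1)/\pi_t(A_t\mid X_t)$. For a function $h$ and a set of rounds $I$, write
$$\Delta h=\mathbb Eh(Y(1))-\mathbb Eh(Y(0)),\qquad \widehat\Delta_Ih=\frac1{|I|}\sum_{t\in I}V_th(Y_t),$$
where $h$ is held fixed in the expectations. Put $R=\infty$ if $q\ge1+\sqrt2$, and $R=256B(\rho^2\vee\tau_0)^{-1/q}$ otherwise. Define the trimmed scores
$$Z_t=V_t\,\mathbb 1\{|V_t|\le R\}\,\phi(Y_t),$$
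and let $\bar Z_I$ be their average over $I$.

**Delayed statistic.** This statistic evaluates the witness on a later fold. Let $n=\lfloor T/2\rfloor$ and $w=\bar Z_{\{1,\dots,n\}}$. Let $h$ be the function $w$ clipped pointwise to $[-\lambda,\lambda]$. We take $\lambda=\tau_0^2(nN_\infty)^{q/(2q+2)}$ if $q<2$ and $D\rho^2>1$, and $\lambda=\infty$ otherwise. Set
$$\hat\theta_{\rm del}=\widehat\Delta_{\{n+1,\dots,2n\}}h .$$

**Within-batch statistic.** This statistic evaluates each witness before the policy can react to it. Suppose $K\le T/4$. Let $K'=\lceil K/2\rceil$ and $\ell=\lfloor T/(4K)\rfloor$. For $i\le K'$, let $H_i$ be the first $\ell$ rounds of batch $i$, and $H_i'$ the next $\ell$ rounds. Set
$$\hat\theta_{\rm bat}=\frac1{K'}\sum_{i\le K'}\langle\bar Z_{H_i},\bar Z_{H_i'}\rangle_{\mathcal H}.$$

**Hybrid statistic.** For $2<q<1+\sqrt2$, we combine the two ideas. Keep the blocks above. Let $u_K=D\rho^4K^{-(2q+1)}$ and $e_0=u_K^{1/q}$. Split each untrimmed score into
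$$f_t(y)=V_tk(Y_t,y)\,\mathbb 1\big\{k(Y_t,y)^2>(e_0|V_t|)^{1-q}\big\},\qquad \zeta_t(y)=V_tk(Y_t,y)-f_t(y).$$
Let $g_i$ be the average of $f_t$ over $H_i$, and let $h$ be the average of $\zeta_t$ over $\bigcup_iH_i$. Let $I$ be the last $K'\ell$ rounds. These follow all the blocks, because each batch has at least $4\ell$ rounds. Set
$$\hat\theta_{\rm hyb}=\widehat\Delta_Ih+\frac1{K'}\sum_{i\le K'}\widehat\Delta_{H_i'}g_i .$$

Each test rejects when its statistic exceeds $\tau_0^2/2$. Write $\bar\tau=\tau\vee\tau_0$. Under either hypothesis, the decision is correct whenever $|\hat\theta-\tau^2|<\bar\tau^2/2$.

**Proposition 6.1 (Accuracy).** Under Assumptions 3.1 and 3.2, there is $C=C(q,B,\gamma)$ such that $\mathbb P(|\hat\theta-\tau^2|\ge\bar\tau^2/2)\le\gamma/2$ for every $K$-batch design, in each of the following cases:

(a) $\hat\theta=\hat\theta_{\rm del}$ and $T\ge CN_\infty$;

(b) $\hat\theta=\hat\theta_{\rm bat}$, $K\le T/4$ and $T\ge C\sqrt K\,N_1$;

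(c) $\hat\theta=\hat\theta_{\rm hyb}$, $K\le T/4$, $2<q<1+\sqrt2$, $u_K\in[m,1]$ and $T\ge CN_K$.

Appendix C gives the proof. Its main step bounds the witness in $L^{2q/(q-1)}$. That norm controls the variance against every admissible policy, including one chosen after seeing the witness.

### 6.2 Consequences for the chronological split

Let $T=2n$. Given a bounded witness $h$ learned from the first $n$ rounds and a predictable regression $\hat\mu_{t-1}$, the projected doubly robust score is
$$\xi_t=V_t\{h(Y_t)-\hat\mu_{t-1}(A_t,X_t)\}+\hat\mu_{t-1}(1,X_t)-\hat\mu_{t-1}(0,X_t).$$
Its conditional mean is $\Delta h$. Let $\sigma_t$ be its conditional standard deviation.

ADR-KTE is $n^{-1/2}\sum_{t>n}\xi_t/\sigma_t$, with a particular witness and with estimates in place of $\sigma_t$. We study the oracle version, which uses the true $\sigma_t$. It is a martingale sum of variance at most one, plus the drift
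$$\beta_n=n^{-1/2}\sum_{t>n}\Delta h/\sigma_t\qquad(0/0:=0).$$

**Proposition 6.2 (Chronological split).** Let $q\ge1+\sqrt2$.

(i) Take $h=n^{-1}\sum_{t\le n}V_t\phi(Y_t)$ and $\hat\mu=0$. If $n/N_\infty\to\infty$, then $\beta_n\to\infty$ in probability, uniformly over alternatives and designs satisfying Assumptions 3.1 and 3.2.

(ii) Suppose Assumption 3.3 holds, $D\rho^4\ge1$ and $n\le N_\infty$. There is a two-batch design with the following property. For every rule for choosing $h$ and $\hat\mu$, some alternative satisfying Assumptions 3.1 and 3.2 has $\mathbb E\beta_n^2\le C(q,B)\,n/N_\infty$.

By (i), the oracle ADR-KTE statistic with zero nuisance has the optimal order of sample size against fully adaptive designs.

In (ii), if $n=o(N_\infty)$, Cantelli's inequality bounds the power at any threshold $z>0$ by $1/(1+z^2)+o(1)$. Yet $N_2\le\sqrt2\,N_1$. In two-stage experiments, the within-batch statistic thus saves a factor of order $(D\rho^4)^{1/(4q+2)}$, which no better witness or regression can recover. The proof is in Appendix D.

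## 7 DISCUSSION

Overlap moments do not determine the power of a kernel test. At fixed overlap, the number of policy updates can change the minimax sample size by a polynomial factor.

The lower bounds are worst-case statements in which the environment varies with the sample size. They do not contradict limit theorems for a fixed environment. We also do not claim that the capped policies satisfy the entropy condition of Zenati et al. (2026) uniformly in $D$.

Our tests are tuned with $(q,B,D,\rho)$ and calibrated by moment bounds. Adaptation to unknown parameters remains open, as does replacing Assumption 3.2 by a bound on the centered covariance. It would also be useful to know whether common reward-maximizing algorithms suppress informative pairs.

---

# Appendix

Appendix A collects notation and tools. Appendices B and C prove the lower and upper bounds. Appendix D proves the remaining statements.

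## A NOTATIONS AND BACKGROUND

Write $q'=q/(q-1)$, $r=2q'$ and $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$. Unless stated otherwise, $\lesssim$ hides constants depending only on $(q,B)$. Direct calculation gives
$$n_{\rm cap}(u)^{2q+1}=D^{q+1}\rho^{-4q}u^{q-2-1/q},\qquad r-1-q=\frac{1+2q-q^2}{q-1}.\tag{1}$$
In particular, $r-1>q$ exactly when $q<1+\sqrt2$. Since $N_1=\max_{[m,1]}n_{\rm fix}$, we have
$$S:=N_1\tau_0^2=D^{-1/2}m^{-(1/q-1/2)_+}.$$

**Reference measure.** Define a measure $Q$ of total mass two on triples $o=(x,b,y)$ by $\int f\,dQ=\sum_b\mathbb Ef(X,b,Y(b))$. Let $\|\cdot\|_p$ be the $L^p(Q)$ norm, and let $v_t(o)=1/\pi_t(b\mid x)\ge1$. Then $\|v_t\|_q^q\le2B^q$, and
$$\mathbb E_{t-1}f(O_t)=\int (f/v_t)\,dQ$$
for $\mathcal F_{t-1}$-measurable $f$. If $h$ is determined before all rounds in $I$, the terms $V_th(Y_t)-\Delta h$, $t\in I$, are martingale differences. Hölder's inequality then gives
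$$\mathbb E(\widehat\Delta_Ih-\Delta h)^2\le\frac1{|I|^2}\sum_{t\in I}\mathbb E\int v_th^2\,dQ\lesssim\frac{\mathbb E\|h\|_r^2}{|I|}.\tag{2}$$

**Kernel bounds.** For $h\in\mathcal H$, we have $\Delta h=\langle h,\Psi\rangle$ and
$$\|h\|_\infty\le\|h\|_{\mathcal H},\qquad\|h\|_2^2\le\frac2D\|h\|_{\mathcal H}^2,\qquad\|h\|_r^2\lesssim D^{-1/q'}\|h\|_{\mathcal H}^2.\tag{3}$$
The last inequality follows from the first two.

Define $Gf(o')=\int k(y,y')^2f(o)\,dQ(o)$. Applying (3) to $h=\phi(y')$ gives $G1\le2/D$. The kernel of $G$ is symmetric and lies in $[0,1]$. Schur's test therefore gives the first bound below. The second follows by Riesz–Thorin interpolation between the case $p=2$ and $\|Gf\|_\infty\le\|f\|_1$:
$$\|Gf\|_p\le\frac2D\|f\|_p\quad(1\le p\le\infty),\qquad\|Gf\|_{q'}\le\Big(\frac2D\Big)^{2/q'}\|f\|_q\quad(q\le2).\tag{4}$$

**Rosenthal's inequality** (Hall and Heyde, 1980, Theorem 2.12). For real martingale differences $d_t$ and $r\ge2$,
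$$\mathbb E\Big|\sum_td_t\Big|^r\le C_r\Big\{\mathbb E\Big(\sum_t\mathbb E_{t-1}d_t^2\Big)^{r/2}+\sum_t\mathbb E|d_t|^r\Big\}.\tag{5}$$

## B PROOFS FOR THE LOWER BOUND

In the environments of Section 5, let $n_j$ be the number of hits with context $j$. Let $U=\sum_{j\le J}\binom{n_j}2$ count the pairs of hits that share a context.

**Lemma B.1 (Information comes from pairs).** Suppose the design does not use outcomes. For every event $E$ determined by $(X_t,A_t)_{t\le T}$,
$$\mathrm{TV}(\mathbb P_0,\bar{\mathbb P})\le\mathbb P_0(E^c)+\delta^2\sqrt{\mathbb E_0[U\mathbb 1_E]} .$$

*Proof.* The sequence $(X_t,A_t)$ has the same law under all hypotheses. Condition on it. Given $\omega$, the outcomes are then independent. With $c_j=\int\psi_j^2\,d\mu_j\le1$, the likelihood ratio of the mixture has null second moment
$$\prod_{j\le J}\frac{(1+\delta^2c_j)^{n_j}+(1-\delta^2c_j)^{n_j}}2\le\prod_{j\le J}\sum_{i\ge0}\binom{n_j}{2i}\delta^{4i}\le\exp(\delta^4U).$$
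Here we used $\binom n{2i}\le\binom n2^i/i!$, which holds because every set of size $2i$ is a union of $i$ distinct pairs.

By Jensen's inequality, the conditional Kullback–Leibler divergence is at most $\delta^4U$. By Pinsker's inequality, the conditional total variation is at most $\delta^2\sqrt U$. Use this bound on $E$ and the bound $1$ on $E^c$, then average and apply Jensen's inequality. ∎

**Proof of Proposition 5.1.** We always have $\pi_t(0\mid x)\ge1/2$. At most $L$ contexts are capped, so
$$\int\pi_t(1\mid x)^{-q}\,dP_X\le2^q+u\cdot\frac1{\kappa^qu}+\frac LM\cdot\frac M{\kappa^qL}=B^q .$$
Each round is a hit with probability at most $ue_1$. Let $E$ be the event that there are at most $L$ hits. Markov's inequality gives $\mathbb P_0(E^c)\le\eta$.

Fix $t'<t$, and condition on a history $\mathcal F_{t-1}$ in which $t'$ is a hit. Round $t$ is a hit with the same context with probability at most $e_1/M$. This improves to $e_2/M$ if $t'$ lies in an earlier batch and is among the first $\lfloor L\rfloor$ hits. On $E$, every hit is among the first $\lfloor L\rfloor$. At most $T^2/K$ pairs of rounds share a batch. Hence
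$$\mathbb E_0[U\mathbb 1_E]\le\frac{T^2ue_1}M\min\Big\{e_1,\frac{e_1}K+e_2\Big\},$$
and Lemma B.1 completes the proof. ∎

**Proof of Theorem 4.1(ii).** Let $u_*$ attain the maximum defining $N_K$. Take
$$M=\lceil2D\rceil,\qquad J=M\wedge\lceil48u_*M\rceil,\qquad u=J/M,\qquad\delta^2=12\rho^2/u .$$
Since $u_*\ge m$ and $\rho\le1/7$, we have $u_*\le u\le49u_*$ and $\delta\le1/2$.

Choose $2M$ outcomes $y_{j,\pm}$ as in Assumption 3.3. Let $\mu_j$ be uniform on $\{y_{j,+},y_{j,-}\}$, and let $\psi_j(y_{j,\pm})=\pm1$. Each outcome has probability at most $1/M$, and $\sum_{j,\pm}h(y_{j,\pm})^2\le2\|h\|_{\mathcal H}^2$. Thus Assumption 3.2 holds. For every $\omega$,
$$\tau^2=\Big\|\frac\delta{2M}\sum_{j\le J}\omega_j\big(\phi(y_{j,+})-\phi(y_{j,-})\big)\Big\|_{\mathcal H}^2\ge\frac{u\delta^2}{4M}\ge\tau_0^2,$$
because $M\le3D$.

Now let constants depend also on $\eta$. We have $e_1\lesssim u^{1/q}$ and $e_2\lesssim(Tu^{1+1/q}/M)^{1/q}$. Substitute $M\asymp D$, $u\asymp u_*$ and $u\delta^2\asymp\rho^2$. By (1), the square of the last term in Proposition 5.1 is at most a constant times
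$$\min\Big\{\frac{T^2}{n_{\rm fix}(u_*)^2},\ \frac{T^2}{Kn_{\rm fix}(u_*)^2}+\Big(\frac T{n_{\rm cap}(u_*)}\Big)^{2+1/q}\Big\}.\tag{6}$$
If $T\le cN_K$ with $c\le1$, then (6) is at most $2c^2$. Take $\eta=\gamma/2$ and then $c$ small. The total variation is at most $\gamma$, so the two errors of any test sum to at least $1-\gamma$. ∎

## C PROOFS FOR THE UPPER BOUND

### C.1 Moment bounds

Write $\bar v_t=v_t\mathbb 1\{v_t\le R\}$, $\Psi_t=\mathbb E_{t-1}Z_t$ and $\Sigma_t=\mathbb E_{t-1}[Z_t\otimes Z_t]$.

**Lemma C.1 (One round).** Almost surely,
$$\|\Psi_t-\Psi\|_{\mathcal H}\le\tau_0/8,\qquad\|G\bar v_t\|_{q'}\lesssim S^2,\qquad\|\Sigma_t\|_{\rm op}\le\|\Sigma_t\|_{\rm HS}\lesssim S .$$
If $q\ge2$, these bounds also hold with $R=\infty$.

*Proof.* There is no bias if $R=\infty$. Otherwise, Markov's inequality gives $a:=Q(v_t>R)\le(\rho^2\vee\tau_0)/128$. Testing against unit vectors of $\mathcal H$ and using (3),
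$$\|\Psi_t-\Psi\|_{\mathcal H}\le a\wedge\sqrt{2a/D}\le\tau_0/8 .$$

For the second bound, apply (4) in three cases.

- If $q\ge2$, then $q'\le q$, so $\|G\bar v_t\|_{q'}\lesssim1/D=S^2$.
- If $q<2$ and $m=1/D$, then $\|G\bar v_t\|_{q'}\lesssim D^{-2/q'}=S^2$.
- If $q<2$ and $m=\rho^2$, then $\rho^2\ge\tau_0$. Hence $\|\bar v_t\|_{q'}\lesssim R^{2-q}\lesssim m^{1-2/q}=DS^2$.

Finally, $\|\Sigma_t\|_{\rm HS}^2=\int\bar v_t\,G\bar v_t\,dQ\le\|v_t\|_q\|G\bar v_t\|_{q'}$. ∎

**Lemma C.2 (Noise in the witness).** Let $z_t$ be $\mathcal F_t$-measurable functions on outcomes, indexed by $n$ fixed rounds. Suppose that, for some $u\in(0,1]$, almost surely
$$\|\mathbb E_{t-1}z_t^2\|_{q'}\lesssim S^2,\qquad\mathbb E_{t-1}\|z_t\|_r^r\lesssim D^{-1}u^{-(r-1-q)/q}.$$
If $N_1\vee n_{\rm cap}(u)\le\varepsilon n$ with $\varepsilon\le1$, then $W=n^{-1}\sum_t(z_t-\mathbb E_{t-1}z_t)$ satisfies
$$\mathbb E\|W\|_r^r\lesssim(\varepsilon\sqrt n\,\tau_0^2)^r .\tag{7}$$

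*Proof.* Apply (5) at each outcome and integrate against $Q$. Minkowski's inequality in $L^{q'}(Q)$ bounds the variance term, giving
$$\mathbb E\|W\|_r^r\lesssim(S^2/n)^{r/2}+n^{1-r}D^{-1}u^{-(r-1-q)/q}.$$
Since $3r/2-1=(2q+1)/(q-1)$, identity (1) shows that the right side equals
$$(\sqrt n\,\tau_0^2)^r\Big[\Big(\frac{N_1}n\Big)^r+\Big(\frac{n_{\rm cap}(u)}n\Big)^{3r/2-1}\Big].$$
The claim follows because $3r/2-1\ge r$. ∎

### C.2 Proof of Proposition 6.1

Below, $o(\cdot)$ refers to $\varepsilon\to0$, uniformly over everything except $(q,B)$. In each case, we write $\hat\theta-\tau^2$ as a term of absolute value at most $\bar\tau^2/3$, plus a remainder. The mean absolute value of the remainder, divided by $\bar\tau^2$, tends to zero as $C\to\infty$. Markov's inequality then gives the result.

**(a) Delayed statistic.** Let $\varepsilon=N_\infty/n$. Write $w=\bar\Psi+W$, where $\bar\Psi=n^{-1}\sum_{t\le n}\Psi_t$. Lemma C.1 and martingale orthogonality give
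$$\|\bar\Psi\|_{\mathcal H}\le2\bar\tau,\qquad|\langle\bar\Psi,\Psi\rangle-\tau^2|\le\bar\tau^2/8,\qquad\mathbb E\langle W,\Psi\rangle^2\lesssim S\tau^2/n\le\varepsilon\bar\tau^4.\tag{8}$$
In view of (2) and $|\Delta(w-h)|\le\|w-h\|_1$, it remains to show
$$\mathbb E\|w-h\|_1=o(\bar\tau^2),\qquad\mathbb E\|h\|_r^2=o(n\bar\tau^4).\tag{9}$$

We first apply Lemma C.2 to the functions $z_t=Z_t$. We have $\mathbb E_{t-1}Z_t^2=G\bar v_t$. Since $|k|^r\le k^2$,
$$\mathbb E_{t-1}\|Z_t\|_r^r\le\frac2D\int\bar v_t^{\,r-1}\,dQ .$$
If $q\ge1+\sqrt2$, the integral is bounded, and we take $u=1$. Otherwise it is $\lesssim R^{r-1-q}$, and we take $u=\rho^2\vee\tau_0$.

If $u\in[m,1]$, then $n_{\rm cap}(u)\le N_\infty$. In the only other case, $u=\tau_0$, $D\rho^2<1$ and $m=1/D$. Then (1) gives
$$\Big(\frac{n_{\rm cap}(\tau_0)}{n_{\rm fix}(1/D)}\Big)^{2q+1}=(\rho\sqrt D)^{q-1/q}\le1,$$
so again $n_{\rm cap}(u)\le N_\infty$. Thus (7) holds.

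*Without clipping,* either $q\ge2$ or $m=1/D$, so $D^{-1/q'}\le S$. By (3), $\|\bar\Psi\|_r^2\lesssim S\bar\tau^2\le\varepsilon n\bar\tau^4$. Together with (7), this proves (9).

*With clipping,* $q<2$ and $D\rho^2>1$. Then $N_\infty\ge N_1=\sqrt D\,\rho^{-1-2/q}\ge\rho^{-2-2/q}$. The definition of $\lambda$ yields
$$\lambda D\ge\varepsilon^{-q/(2q+2)},\qquad\lambda^{r-1}\tau_0^2=\varepsilon^{r/4}(\sqrt n\,\tau_0^2)^r .$$
Pointwise,
$$|w-h|\le(|\bar\Psi|-\lambda/2)_++(|W|-\lambda/2)_+\lesssim\bar\Psi^2/\lambda+|W|^r/\lambda^{r-1}.$$
By (3) and (7),
$$\mathbb E\|w-h\|_1\lesssim\bar\tau^2/(\lambda D)+\varepsilon^{3r/4}\tau_0^2=o(\bar\tau^2).$$
Moreover, $|h|\le(|\bar\Psi|\wedge\lambda)+|W|$. Since $\lambda D\ge1$,
$$\big\||\bar\Psi|\wedge\lambda\big\|_r^r\le\lambda^{r-2}\|\bar\Psi\|_2^2\lesssim\lambda^{r-1}\bar\tau^2\le\varepsilon^{r/4}(\sqrt n\,\bar\tau^2)^r .$$
With (7), this proves (9).

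**(b) Within-batch statistic.** Condition on the batches before batch $i$. Its scores are then independent. Let $a,a'$ be the means of $\bar Z_{H_i},\bar Z_{H_i'}$, and let $\Gamma,\Gamma'$ be their covariance operators.

By Lemma C.1, both means are within $\tau_0/8$ of $\Psi$, so $|\langle a,a'\rangle-\tau^2|\le\bar\tau^2/3$. Also $0\preceq\Gamma\preceq\ell^{-2}\sum_{t\in H_i}\Sigma_t$, so $\|\Gamma\|_{\rm HS}\lesssim S/\ell$, and likewise for $\Gamma'$. The conditional variance of the inner product is
$$\operatorname{tr}(\Gamma\Gamma')+\langle a,\Gamma'a\rangle+\langle a',\Gamma a'\rangle\lesssim S^2/\ell^2+S\bar\tau^2/\ell .$$
The centered inner products are martingale differences across batches. Since $\ell\ge T/(8K)$ and $K'\ge K/2$, their average has second moment
$$\lesssim\bar\tau^4\big(KN_1^2/T^2+N_1/T\big).$$

**(c) Hybrid statistic.** Let $n=K'\ell\ge T/16$, $u=u_K$ and $\varepsilon=N_K/n$. The choice of $u$ gives
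$$n_{\rm cap}(u)=\sqrt K\,n_{\rm fix}(u)\le N_K,\qquad u\le D\rho^4 .$$
The function $w=h+K'^{-1}\sum_ig_i$ is the average of $n$ untrimmed scores. Lemma C.1 with $R=\infty$ gives $\mathbb E(\Delta w-\tau^2)^2\lesssim\varepsilon\bar\tau^4$. It remains to bound the errors made by replacing $\Delta$ with $\widehat\Delta$.

On the event defining $f_t$, we have $e_0|V_t|>1$ and $|k|\le k^2(e_0|V_t|)^{(q-1)/2}$. Hence
$$|\mathbb E_{t-1}f_t|\le G\big[(e_0v_t)^{(q-1)/2}\big],\qquad\mathbb E_{t-1}f_t^2\le G\big[v_t\mathbb 1\{e_0v_t>1\}\big].$$
Since $r(q-1)/2=q$ and $q'<q$, inequality (4) yields
$$\|\mathbb E_{t-1}f_t\|_r^2\lesssim\frac{e_0^{q-1}}{D^2}=\tau_0^4\,n_{\rm fix}(u)\sqrt{\frac u{D\rho^4}}\le\tau_0^4N_1,\tag{10}$$
$$\|\mathbb E_{t-1}f_t^2\|_{q'}\lesssim\frac{e_0^{q-2}}D=\tau_0^4\,n_{\rm fix}(u)^2.\tag{11}$$

Given the earlier batches, $v_t$ is fixed for $t\in H_i'$, and the summands of $g_i$ are independent. By (10), (11) and Hölder's inequality,
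$$\mathbb E\int v_tg_i^2\,dQ\lesssim\tau_0^4\big(N_1+n_{\rm fix}(u)^2/\ell\big).$$
Martingale orthogonality over $\bigcup_iH_i'$ now gives
$$\mathbb E\Big(\frac1{K'}\sum_i(\widehat\Delta_{H_i'}g_i-\Delta g_i)\Big)^2\lesssim\tau_0^4\Big(\frac{N_1}n+\frac{n_{\rm fix}(u)^2}{n\ell}\Big)\lesssim\varepsilon\tau_0^4 .$$

Next consider $h$. We have $r-2=2/(q-1)$ and $0<r-1-q<1$. Off the event defining $f_t$, it follows that
$$|k|^{r-2}\le1\wedge(e_0|V_t|)^{-1}\le(e_0|V_t|)^{-(r-1-q)} .$$
Therefore
$$\mathbb E_{t-1}\|\zeta_t\|_r^r\le e_0^{-(r-1-q)}\int G[v_t^q]\,dQ\lesssim D^{-1}u^{-(r-1-q)/q}.$$
Also $\mathbb E_{t-1}\zeta_t^2\le Gv_t$. Lemma C.2 thus applies with $z_t=\zeta_t$, and
$$h=\Psi-n^{-1}\sum_t\mathbb E_{t-1}f_t+W .$$
By (3), (10) and (7), $\mathbb E\|h\|_r^2\lesssim\varepsilon n\bar\tau^4$. Inequality (2) completes the proof. ∎

### C.3 Proof of Theorem 4.1(i)

Let $T\ge CN_K$, with $C\ge4$ as in Proposition 6.1.

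Suppose first that $K>T/4$. For $u\in[m,1]$, we have $n_{\rm fix}(u)^2\ge D$ and $D\rho^4/u\le D$. Hence $n_{\rm cap}(u)\le n_{\rm fix}(u)^2$. If $T\ge C\sqrt K\,n_{\rm fix}(u)$, it follows that
$$T\ge C^2n_{\rm fix}(u)^2/4\ge Cn_{\rm cap}(u).$$
Thus $T\ge CN_\infty$, and part (a) of Proposition 6.1 applies.

Now let $K\le T/4$. The functions $n_{\rm cap}$ and $\sqrt K\,n_{\rm fix}$ cross only at $u_K$. By (1), they share a maximizer on $[m,1]$ unless $2<q<1+\sqrt2$. If they share a maximizer, or if $u_K\notin[m,1]$, then $N_K=N_\infty\wedge\sqrt K\,N_1$, and part (a) or (b) applies. Part (c) covers the remaining case. ∎

## D PROOFS FOR THE COROLLARIES, THE EXAMPLE, AND THE CHRONOLOGICAL SPLIT

**Proof of Corollary 4.2.** The formula for $N_1$ follows by maximizing a power of $u$. The formula for $N_K$ follows from the shared maximizer.

For $q\le2$, that maximizer is $m$, and $1\vee(D\rho^4/m)=1\vee D\rho^2$. For $q\ge1+\sqrt2$, it is $1$, which gives $\chi=4$.

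In between, $n_{\rm fix}$ is largest at $1$ and $n_{\rm cap}$ is largest at $m$. By (1),
$$\big(n_{\rm cap}(m)/n_{\rm fix}(1)\big)^{4q+2}=D\rho^4m^{(\chi-4)/2}.$$
This equals $D\rho^\chi$ if $D\rho^2\ge1$. Otherwise it is at most $D\rho^\chi\le D\rho^2<1$. ∎

**Proof of Corollary 4.3.** We use $\|f\|_{H^s}^2=\sum_{\nu\in\mathbb Z^d}(1+|\nu|^2)^s|\hat f_\nu|^2$. Changing $D$ and $\rho$ by constant factors changes $N_K$ by at most a constant factor.

For the upper bound, let $F=\lceil(2/\rho)^{1/s}\rceil$ and $P=(2F+1)^d$. Use the kernel
$$k(y,y')=P^{-1}\sum_{|\nu|_\infty\le F}\cos\big(2\pi\nu\cdot(y-y')\big).$$
On its RKHS, $\|h\|_{\mathcal H}^2=P\|h\|_{L^2}^2$. Assumption 3.2 therefore holds with $D=P/2\asymp\rho^{-d/s}$. The omitted frequencies carry squared norm at most $F^{-2s}\le\rho^2/4$. Under the alternative, $D\tau^2\ge3\rho^2/8$, and Theorem 4.1(i) applies with effect size $\rho/2$.

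For the lower bound, divide the torus into $M$ equal cubes, and let $\mu_j$ be uniform on cube $j$. Fix a smooth nonzero $\psi$ with compact support in $(0,1)^d$, mean zero and $|\psi|\le1$. Let $\psi_j$ be its copy on cube $j$, with the same height. Then $p_0=1$, $p_1\le3/2$, and $f=p_1-p_0$ satisfies
$$\|f\|_{L^2}^2=u\delta^2\|\psi\|_{L^2}^2,\qquad\|f\|_{H^s}\le C_1M^{s/d}\|f\|_{L^2}.$$
The second bound follows from scaling and disjoint supports for integer $s$, and from interpolation for general $s$. Take
$$M=\lfloor(C_1\rho)^{-1/s}\rfloor^d,\qquad J=M\wedge\lceil4u_*M/\|\psi\|_{L^2}^2\rceil,$$
where $u_*$ attains the maximum defining $N_K$. Choose $\delta$ so that $\|f\|_{L^2}=\rho$. For small $\rho$, we have $\delta\le1/2$ and $\|f\|_{H^s}\le1$. Also $M\asymp\rho^{-d/s}$, $u\asymp u_*$ and $u\delta^2\asymp\rho^2$. Proposition 5.1 again yields (6), which proves the lower bound. ∎

**Verification of Example 3.4.** At most $T$ contexts are ever capped, and on them $|1/\pi_t-2|\le2T^\alpha$. The quantity in (a) is therefore at most $(T/M)(2T^\alpha)^p\to0$.

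Each fixed context is ever capped with probability at most $T/M$. The expectation in (b) is therefore at most $2T^{1+\alpha}/M\to0$.

Assumption 3.2 holds with $D=M$, and $\tau^2=1/(8M)$ under the alternative. With $q=2$ and $\rho=1/7$, we have $N_1\asymp\sqrt M=o(T)$. Theorem 4.1(i) gives (c).

Under the cap, $\mathbb E_0U\le\sum_{t\le T}t\cdot t^{-\alpha}/M\le T^{-\alpha/2}$. Lemma B.1 gives (d). ∎

**Proof of Proposition 6.2.** (i) Here $R=\lambda=\infty$, so $h$ is the witness of the delayed statistic and $\bar\Psi=\Psi$. By (8), $\Delta h/\tau^2\to1$ in probability. By Hölder's inequality and (9), $\max_{t>n}\sigma_t^2\lesssim\|h\|_r^2=o_p(n\tau^4)$. Hence $\beta_n\to\infty$.

(ii) Use the environments from the proof of Theorem 4.1(ii), with $J=M$ and $\delta^2=12\rho^2$. Randomize with probability $1/2$ in the first batch. In the second batch, treat context $j$ with probability
$$p_j=\begin{cases}\bar p:=\frac12\wedge\kappa(n/M)^{1/q},&j\text{ was treated in the first batch},\\ \frac12,&\text{otherwise.}\end{cases}$$
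Assumption 3.1 holds as in the proof of Proposition 5.1.

Put $h_j=\{h(y_{j,+})-h(y_{j,-})\}/2$ and $\Xi=\sum_jh_j^2/p_j$. Conditioning on $(X_t,A_t)$ shows that, for every $\hat\mu$,
$$\sigma_t^2\ge(1-\delta^2)\,\frac\Xi M,\qquad\text{while}\qquad\Delta h=\frac\delta M\sum_j\omega_jh_j .$$

Draw $\omega$ uniformly. Given $\mathcal F_n$, its coordinates are independent, with means $\bar\omega_j=\tanh(L_j\operatorname{artanh}\delta)$. Here $L_j$ is the sum of the $n_j$ treated signs observed at context $j$ in the first batch. We have $\mathbb E[L_j^2\mid n_j]\le n_j+n_j^2\delta^2$ and $\operatorname{artanh}^2\delta\le2\delta^2$. Therefore
$$\mathbb E[\bar\omega_j^2\mid n_j]\le1\wedge2(n_j\delta^2+n_j^2\delta^4)\le4n_j\delta^2 .$$
Since $\bar\omega_j=0$ when $n_j=0$, this gives $\mathbb E\sum_jp_j\bar\omega_j^2\le4\bar p\,n\delta^2$.

By the Cauchy–Schwarz inequality,
$$\mathbb E[(\Delta h)^2\mid\mathcal F_n]\le\frac{\delta^2}{M^2}\Big\{\Big(\sum_j\bar\omega_jh_j\Big)^2+\sum_jh_j^2\Big\}\le\frac{\delta^2\,\Xi}{M^2}\Big(1+\sum_jp_j\bar\omega_j^2\Big).$$
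Note that $\beta_n=0$ when $\Xi=0$. Averaging over $\omega$ and the data, we obtain
$$\mathbb E\beta_n^2\le\frac{4n\delta^2}{3M}\big(1+4\bar p\,n\delta^2\big)\lesssim\frac nD+\Big(\frac n{n_{\rm cap}(1)}\Big)^{2+1/q}.$$
Since $D\rho^4\ge1$, identity (1) gives $N_\infty=n_{\rm cap}(1)\le D$. The right side is thus $\lesssim n/N_\infty$, and the same bound holds for at least one $\omega$. ∎
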